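\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\gO}{\mathcal O}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\title{An Elementary Convergence Proof for Adaptive Bilevel Optimization under the Uniform Polyak--{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi, Du, Xiao, Yue and Jiang proved that their adaptive method AF${}^2$BA finds an $\epsilon$-stationary point of a nonconvex bilevel problem with $\widetilde{\gO}(\epsilon^{-2})$ first-order queries under the uniform Polyak--{\L}ojasiewicz (P{\L}) condition. Their proof rests on a sensitivity theory involving penalized value functions, Hausdorff continuity of solution sets and a pseudoinverse formula for the hypergradient. We give a short proof that uses only calculus. One identity, a consequence of the symmetry of the lower-level Hessian, yields the differentiability of the hyperobjective, its descent inequality and the bias of the hypergradient estimate. One contraction handles the inner solver. The theorem follows for the same algorithm, with no loss in the constants and with two assumptions on the upper-level function removed. We also recover the $\widetilde{\gO}(\ell\kappa^4\epsilon^{-2})$ bound.
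\end{abstract}

\section{Introduction}
Bilevel optimization models tasks, such as hyperparameter tuning, in which a decision is judged at a solution of a second optimization problem. Given an upper-level function $f$ and a lower-level function $g$ on $\R^{d_x}\times\R^{d_y}$, one minimizes the hyperobjective
\begin{equation}\label{eq:problem}
\varphi(x):=\min_{y\in Y^*(x)}f(x,y),\qquad Y^*(x):=\argmin_{y\in\R^{d_y}}g(x,y).
\end{equation}
The usual target is an \emph{$\epsilon$-stationary point}, meaning a point $x$ with $\|\nabla\varphi(x)\|\le\epsilon$.

For smooth data with $g(x,\cdot)$ strongly convex, the implicit function theorem provides $\nabla\varphi$. Without strong convexity, even the existence of this gradient needs an argument. Kwon et al.\ \cite{kwon} gave one under a uniform error bound for the penalty functions $g+\sigma f$. They also showed that a finite difference in $\sigma$ approximates $\nabla\varphi$ to order $\sigma$. Under the equivalent uniform P{\L} condition, Chen, Xu and Zhang \cite{chen} deduced the smoothness of $\varphi$ from a formula containing the pseudoinverse of $\nabla^2_{yy}g$. This gave their method F${}^2$BA a complexity of $\widetilde{\gO}(\epsilon^{-2})$, with stepsizes that depend on the problem constants.

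The closest work is that of Shi et al.\ \cite{shi}, whose method AF${}^2$BA attains this complexity with adaptive stepsizes. It backtracks in the outer loop and solves the subproblems by an auto-conditioned gradient method (AC-GM) derived from \cite{lan,yagishita}. Their main result, \cite[Theorem 3.1]{shi}, is the theorem reproved here. Their proof, the only one we know of, takes the results of \cite{kwon,chen} as input and adds six lemmas and a proposition.

Our main step has two antecedents. Exchanging the derivatives in $x$ and $\sigma$ of $\min_y(g+\sigma f)$ is the basis of equilibrium propagation \cite{scellier} and of the analysis in \cite{kwon}. We use the same symmetry, but apply it to $g$ itself along two line segments, so that no value function or solution map has to be differentiated. The endpoints of the segments are nearest points in solution sets. Chen, Li and So \cite{setsmooth} use such projections to prove weak concavity of $\varphi$ in a nonsmooth setting, also without second derivatives of $f$. Table~\ref{tab} compares our proof with that of \cite{shi}.

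\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\begin{tabular}{p{0.29\textwidth}p{0.38\textwidth}p{0.23\textwidth}}
\toprule
 & Shi et al.\ \cite{shi} & This paper\\
\midrule
Existence of $\nabla\varphi$, $\gO(\sigma)$ bias & Quoted from \cite[Theorem 3.8]{kwon} & Identity \eqref{eq:identity}\\
Descent inequality for $\varphi$ & Quoted from \cite[Lemma 4.4]{chen} & The same identity\\
Inner linear rate & Three cases, count of unsuccessful steps & Contraction \eqref{eq:contraction}\\
Warm starts & Hausdorff continuity \cite[Lemma 4.1]{chen} and a global hypergradient bound & Triangle inequality\\
\midrule
Lipschitz Hessians of $f$ in $y$ & Assumed & Not needed\\
$f$ Lipschitz in $x$ & Assumed & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
The algorithm and its rate belong to \cite{shi}, and we keep the backtracking argument used there. We simplify the results on which that argument depends.
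\begin{enumerate}[(i)]
\item All the required regularity of $\varphi$ comes from one identity, with the same smoothness constant $L_\varphi$ as in \cite{shi} (Lemma~\ref{lem:hyper}).
\item The objective gap of AC-GM, divided by a fixed power of the curvature estimate, contracts at every step (Lemma~\ref{lem:inner}). We state the resulting rate in terms of gradients, so warm starts require no tracking of solution sets.
\item These two lemmas give \cite[Theorem 3.1 and Corollary 3.1]{shi} under weaker assumptions. No step of the proof relies on a cited result.
\end{enumerate}

\section{Preliminaries}
\subsection{Definitions and assumptions}
Norms are Euclidean norms and the induced operator norms. For a function $h$ that attains its minimum, $h^*$ is the minimum value and $X_h^*$ is the set of minimizers. A first-order query returns the value and gradient of $f$ or $g$ at one point.

\begin{definition}[P{\L} condition]
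Let $\mu>0$. A differentiable function $h:\R^d\to\R$ is $\mu$-P{\L} if it attains its minimum and $2\mu(h(u)-h^*)\le\|\nabla h(u)\|^2$ for all $u$.
\end{definition}

Write $g_\sigma:=g+\sigma f$ and $Y_\sigma^*(x):=\argmin_y g_\sigma(x,y)$.

\begin{assumption}\label{ass:basic}
There are constants $\mu,\bar\sigma>0$ and $l_f,L_f,L_g,\rho_g\ge0$ such that:
\begin{enumerate}[(i)]
\item $g_\sigma(x,\cdot)$ is $\mu$-P{\L} for all $x$ and all $\sigma\in[0,\bar\sigma]$;
\item $\nabla f$ is $L_f$-Lipschitz, and $\|\nabla_yf\|\le l_f$ everywhere;
\item $\nabla g$ is $L_g$-Lipschitz, and $\nabla^2g$ is $\rho_g$-Lipschitz.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:inf}
The infimum $\varphi^*:=\inf_x\varphi(x)$ is finite.
\end{assumption}

These are the assumptions of \cite{shi} without the two listed at the bottom of Table~\ref{tab}.

\subsection{Preliminary results}
We need two standard inequalities; see \cite{karimi}. A proof is included in Section~\ref{sec:prep}.

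\begin{lemma}\label{lem:eb}
If $h$ is $\mu$-P{\L} and $\nabla h$ is $M$-Lipschitz with $M>0$, then for all $u$,
\[
\dist(u,X_h^*)\le\|\nabla h(u)\|/\mu
\qquad\text{and}\qquad
\|\nabla h(u)\|^2\le2M(h(u)-h^*).
\]
\end{lemma}

\section{The Adaptive Algorithm and Its Convergence}\label{sec:alg}
AF${}^2$BA estimates the hypergradient by
\[
G_\sigma(x,y,z):=\nabla_xf(x,y)+\frac{\nabla_xg(x,y)-\nabla_xg(x,z)}{\sigma},
\]
where $y$ and $z$ nearly minimize $g_\sigma(x,\cdot)$ and $g(x,\cdot)$, respectively. Algorithms~\ref{alg:outer} and~\ref{alg:inner} are those of \cite{shi} in lighter notation, with their scale parameter $\alpha=2$ substituted. The initial curvature guesses $L_{0,1},L_{0,2}$ equal $1$ in \cite[Algorithm 1]{shi}; we allow any positive values. The horizon is assumed to satisfy
\begin{equation}\label{eq:horizon}
T\ge\max\{1,\ \bar\sigma^{-1},\ 4l_f/\mu\}.
\end{equation}

\begin{algorithm}[ht]
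\caption{AF${}^2$BA \cite{shi}}\label{alg:outer}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0,y_0,z_0$, horizon $T$, and $L_{0,1},L_{0,2}>0$.
\State $\sigma=1/T$, \ $a=1$, \ $\hat y_{-1}=y_0$, \ $\hat z_0=\text{AC-GM}(g(x_0,\cdot),z_0,L_{0,1},\sigma^2)$.
\For{$t=0,\dots,T-1$}
\State $\hat y_t=\text{AC-GM}(g_\sigma(x_t,\cdot),\hat y_{t-1},L_{0,2},\sigma^2)$, \ $\widehat G_t=G_\sigma(x_t,\hat y_t,\hat z_t)$.
\State $x^+=x_t-\widehat G_t/a$, \ $z^+=\text{AC-GM}(g(x^+,\cdot),\hat z_t,L_{0,1},\sigma^2)$.\label{line:trial}
\State If $f(x^+,z^+)>f(x_t,\hat z_t)-\|\widehat G_t\|^2/(4a)+\sigma$, reject: double $a$ and return to Line~\ref{line:trial}.
\State $x_{t+1}=x^+$, \ $\hat z_{t+1}=z^+$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Approximate hypergradient}
Set
\[
\Lambda:=L_f+\frac{\rho_gl_f}{\mu},\qquad c:=1+\frac{L_g}{\mu},\qquad
L_\varphi:=\Lambda c^2,\qquad D_\varphi:=\frac{\Lambda c\,l_f}{\mu}.
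\]
The next lemma supplies the regularity of $\varphi$. It is proved in Section~\ref{sec:hyper}.

\begin{lemma}\label{lem:hyper}
Under Assumption~\ref{ass:basic}, $\varphi$ is differentiable. For all $x,x'$, all $\sigma\in(0,\bar\sigma]$, and all $y\in Y_\sigma^*(x)$ and $z\in Y^*(x)$,
\begin{align}
|\varphi(x')-\varphi(x)-\langle\nabla\varphi(x),x'-x\rangle|&\le\tfrac12L_\varphi\|x'-x\|^2,\label{eq:smooth}\\
\|G_\sigma(x,y,z)-\nabla\varphi(x)\|&\le D_\varphi\sigma.\label{eq:bias}
\end{align}
\end{lemma}

\subsection{Resolution of subproblems}
A step of AC-GM can increase the objective, but only if the curvature estimate $\gamma_k$ increases as well. The proof of the following rate, in Section~\ref{sec:inner}, offsets one increase against the other.

\begin{algorithm}[ht]
\caption{$\text{AC-GM}(h,u^0,L_0,\delta)$ \cite{yagishita,shi}}\label{alg:inner}
\begin{algorithmic}[1]
\State $k=0$, \ $\gamma_0=L_0$.
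\While{$\|\nabla h(u^k)\|>\delta$}
\State $u^{k+1}=u^k-\nabla h(u^k)/(2\gamma_k)$.
\State $L_{k+1}=2\bigl(h(u^{k+1})-h(u^k)-\langle\nabla h(u^k),u^{k+1}-u^k\rangle\bigr)/\|u^{k+1}-u^k\|^2$.
\State $\gamma_{k+1}=\max\{\gamma_k,L_{k+1}\}$, \ $k\leftarrow k+1$.
\EndWhile
\State \textbf{return} $u^k$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:inner}
Let $h$ be $\mu$-P{\L} with $M$-Lipschitz gradient. Suppose that $0<M/Q\le L_0\le M$, and put $q:=2\log_2Q$. Then every iterate of Algorithm~\ref{alg:inner} satisfies
\[
\|\nabla h(u^k)\|^2\le\frac M\mu\,Q^q\exp\Bigl(-\frac{\mu k}{2M}\Bigr)\|\nabla h(u^0)\|^2.
\]
\end{lemma}

\subsection{Convergence analysis of Algorithm~\ref{alg:outer}}
Let $\Delta:=\varphi(x_0)-\varphi^*+1$. The main theorem is proved in Section~\ref{sec:main}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:basic} and~\ref{ass:inf} and condition \eqref{eq:horizon} hold. Let $D$ be $D_\varphi$, or any other constant that can replace it in \eqref{eq:bias} at $\sigma=1/T$, and put $E:=D+(L_f+2L_g)/\mu$. Then Algorithm~\ref{alg:outer} terminates after $\gO(T\log(2T))$ first-order queries, and
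\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\|\nabla\varphi(x_t)\|^2\le\left(\frac{12(1+2L_\varphi)}{T}+\frac{50E^2}{T^2}\right)\Delta.
\end{equation}
In particular, $T=\gO(\epsilon^{-2})$ iterations and $\widetilde{\gO}(\epsilon^{-2})$ queries suffice to generate an $\epsilon$-stationary point of \eqref{eq:problem}.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 3.1]{shi}. That result requires $T\ge\rho_f/\rho_g$ in addition to \eqref{eq:horizon}, where $\rho_f$ is the Hessian Lipschitz constant of $f$. Its bound is
\[
\left(\frac{24(1+L_\varphi)}{T}+\frac{98\hat C}{T^2}\right)\Delta,
\qquad \hat C=3\bar D_\sigma^2+\frac{3L_f^2+12L_g^2}{\mu^2}.
\]
Here $L_\varphi$ is the same as ours, and $\bar D_\sigma$ is the constant with which \eqref{eq:bias} is stated in \cite{shi}. For $D=\bar D_\sigma$, the Cauchy--Schwarz inequality gives $E^2\le\hat C$, so \eqref{eq:main} implies this bound.
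\end{remark}

Let $\ell:=\max\{1,l_f,L_f,L_g,\rho_g\}$ and $\kappa:=\ell/\mu$. We take $\kappa\ge1$, which by Lemma~\ref{lem:eb} is automatic unless $g$ is independent of $y$. The next statement covers both the choice $L_{0,1},L_{0,2}=\Theta(\ell)$ of \cite[Corollary 3.1]{shi} and the default $L_{0,1}=L_{0,2}=1$.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:main}, suppose that $\Delta$, $\dist(y_0,Y^*(x_0))$ and $\dist(z_0,Y^*(x_0))$ are $\gO(1)$, and that $L_{0,1},L_{0,2}$ are $\Omega(1)$ and $\gO(\ell)$. For $0<\epsilon\le1$ and $T=\lceil300\Delta\ell\kappa^3\epsilon^{-2}\rceil$, Algorithm~\ref{alg:outer} generates an $\epsilon$-stationary point with $\widetilde{\gO}(\ell\kappa^4\epsilon^{-2})$ first-order queries.
\end{corollary}

\section{Theoretical Proofs}
\subsection{Preparatory lemmas}\label{sec:prep}
The first proof is the usual variational argument for error bounds, which goes back to Ekeland's principle; compare \cite{dil}.

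\begin{proof}[Proof of Lemma~\ref{lem:eb}]
Put $\psi:=\sqrt{h-h^*}$ and fix $0<\lambda<\sqrt{\mu/2}$. Let $v$ minimize the continuous coercive function $\psi+\lambda\|\cdot-u\|$. If $\psi(v)>0$, minimality gives $\|\nabla\psi(v)\|\le\lambda$, whereas the P{\L} inequality gives $\|\nabla\psi(v)\|\ge\sqrt{\mu/2}$. Hence $v\in X_h^*$ and $\lambda\|v-u\|\le\psi(u)\le\|\nabla h(u)\|/\sqrt{2\mu}$. Letting $\lambda\uparrow\sqrt{\mu/2}$ proves the first inequality. The second follows from
$h^*\le h(u-\nabla h(u)/M)\le h(u)-\|\nabla h(u)\|^2/(2M)$.
\end{proof}

Both parts of the next lemma are known. The first, with its proof, is from \cite[Lemma 4.3]{shi}. The second is usually read off from a Danskin-type theorem \cite[Lemma 4.2]{chen}, but the same estimate proves it.

\begin{lemma}\label{lem:const}
Under Assumption~\ref{ass:basic}, $f(x,\cdot)$ equals $\varphi(x)$ on $Y^*(x)$, and $\nabla_xg(x,\cdot)$ is constant on $Y^*(x)$.
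\end{lemma}
\begin{proof}
Let $z_1,z_2\in Y^*(x)$ and $s\in[0,\bar\sigma]$. Since $\nabla_yg(x,z_i)=0$, we have $\|\nabla_yg_s(x',z_i)\|\le sl_f+L_g\|x'-x\|$ for every $x'$. Applying the P{\L} inequality for $g_s(x',\cdot)$ at $z_1$ and $z_2$ gives
\[
|g_s(x',z_1)-g_s(x',z_2)|\le\frac{(sl_f+L_g\|x'-x\|)^2}{2\mu}.
\]
For $x'=x$, this says that $s|f(x,z_1)-f(x,z_2)|=\gO(s^2)$, so $f(x,z_1)=f(x,z_2)$. For $s=0$, it says that $g(\cdot,z_1)-g(\cdot,z_2)$ has zero gradient at $x$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hyper}}\label{sec:hyper}
\begin{proof}
By Lemma~\ref{lem:const}, $G:=G_\sigma(x,y,z)$ does not depend on the choice of $z\in Y^*(x)$. Choose $z$ nearest to $y$, and then choose $z'\in Y^*(x')$ nearest to $z$. Put
\[
w:=(x,z),\qquad u:=(0,\,y-z),\qquad v:=(x'-x,\,z'-z).
\]
Since $\nabla_yg(x,y)=-\sigma\nabla_yf(x,y)$ and $\|\nabla_yg(x',z)\|\le L_g\|x'-x\|$, Lemma~\ref{lem:eb} gives
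\begin{equation}\label{eq:uv}
\|u\|\le\sigma l_f/\mu,\qquad\|v\|\le c\|x'-x\|.
\end{equation}
The optimality conditions $\nabla_yg_\sigma(w+u)=0$ and $\nabla_yg(w)=\nabla_yg(w+v)=0$ give
\[
(G,0)=\nabla f(w+u)+\frac{\nabla g(w+u)-\nabla g(w)}{\sigma},
\qquad\langle\nabla g(w+v)-\nabla g(w),u\rangle=0.
\]
Also, $\varphi(x')-\varphi(x)=f(w+v)-f(w)$ by Lemma~\ref{lem:const}. In integral form, these three facts yield
\begin{align*}
\langle G,x'-x\rangle&=\langle\nabla f(w+u),v\rangle+\frac1\sigma\int_0^1\langle\nabla^2g(w+su)u,v\rangle\,ds,\\
0&=\frac1\sigma\int_0^1\langle\nabla^2g(w+sv)u,v\rangle\,ds,\\
\varphi(x')-\varphi(x)&=\int_0^1\langle\nabla f(w+sv),v\rangle\,ds,
\end{align*}
where the second line uses the symmetry of $\nabla^2g$. Subtract the first line from the sum of the other two:
\begin{equation}\label{eq:identity}
\begin{aligned}
\varphi(x')-\varphi(x)-\langle G,x'-x\rangle
={}&\int_0^1\langle\nabla f(w+sv)-\nabla f(w+u),v\rangle\,ds\\
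&+\frac1\sigma\int_0^1\bigl\langle[\nabla^2g(w+sv)-\nabla^2g(w+su)]u,v\bigr\rangle\,ds.
\end{aligned}
\end{equation}
In each integrand the two arguments are at most $s\|v\|+\|u\|$ apart. The right-hand side is therefore at most $(L_f+\rho_g\|u\|/\sigma)(\|v\|/2+\|u\|)\|v\|$ in absolute value. By \eqref{eq:uv},
\begin{equation}\label{eq:model}
|\varphi(x')-\varphi(x)-\langle G,x'-x\rangle|\le\tfrac12L_\varphi\|x'-x\|^2+D_\varphi\sigma\|x'-x\|\qquad\text{for all }x'.
\end{equation}

Now let $G'$ be a vector of the same form at $x$, with parameter $\sigma'$. Apply \eqref{eq:model} to $G$ and to $G'$ at $x'=x+\tau(G-G')$, subtract, divide by $\tau$, and let $\tau\downarrow0$. This gives $\|G-G'\|\le D_\varphi(\sigma+\sigma')$. Hence these vectors have a limit $\bar G$ as their parameter tends to $0$, and $\|G-\bar G\|\le D_\varphi\sigma$. In the limit, \eqref{eq:model} holds for $\bar G$ without its last term. Thus $\varphi$ is differentiable at $x$ with $\nabla\varphi(x)=\bar G$, and \eqref{eq:smooth} and \eqref{eq:bias} follow.
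\end{proof}

\subsection{Proof of Lemma~\ref{lem:inner}}\label{sec:inner}
As in \cite{yagishita}, we distinguish the steps in which $\gamma_k$ jumps. We do not need to count them.

\begin{proof}
We may assume $\nabla h(u^0)\ne0$. Then the P{\L} inequality and Lemma~\ref{lem:eb} give $p:=\mu/(2M)\le1/2$. Put $e_k:=h(u^k)-h^*$ and $r_k:=\gamma_{k+1}/\gamma_k$. Smoothness gives $L_{k+1}\le M$, so $M/Q\le\gamma_k\le M$ and $1\le r_k\le Q$. By the definition of $L_{k+1}$ and the bound $L_{k+1}\le r_k\gamma_k$,
\[
e_{k+1}\le e_k-\frac{\|\nabla h(u^k)\|^2}{4\gamma_k}+\frac{r_k-2}{8\gamma_k}\|\nabla h(u^k)\|^2.
\]
The first two terms sum to at most $(1-p)e_k$ by the P{\L} inequality. The last term is nonpositive if $r_k\le2$. If $r_k>2$, it is at most $Q^2e_k/4$ by Lemma~\ref{lem:eb}. In that case $Q>2$, so
\[
1-p+Q^2/4\le(1-p)(1+Q^2/2)\le(1-p)Q^2=(1-p)2^q\le(1-p)r_k^q.
\]
At every step, therefore,
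\begin{equation}\label{eq:contraction}
\frac{e_{k+1}}{\gamma_{k+1}^q}\le(1-p)\frac{e_k}{\gamma_k^q}.
\end{equation}
Hence $e_k\le Q^q\exp(-pk)\,e_0$. To finish, use $\|\nabla h(u^k)\|^2\le2Me_k$ and $2\mu e_0\le\|\nabla h(u^0)\|^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main}
The derivation of \eqref{eq:main} follows \cite{shi}. It is the standard analysis of backtracking with an inexact oracle; compare \cite{dvurechensky}.

\begin{proof}
Put $M:=\max\{L_f+L_g,L_{0,1},L_{0,2}\}$ and $Q:=M/\min\{L_{0,1},L_{0,2}\}$. Since $\sigma\le\min\{1,\bar\sigma\}$, Lemma~\ref{lem:inner} applies to every AC-GM call, and so every call terminates. By Lemma~\ref{lem:eb}, each output lies within $\sigma^2/\mu$ of an exact minimizer. Comparing with these minimizers, and using \eqref{eq:bias}, Lemma~\ref{lem:const} and \eqref{eq:horizon}, we get
\begin{equation}\label{eq:errors}
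\|\widehat G_t-\nabla\varphi(x_t)\|\le D\sigma+\Bigl(L_f+\frac{2L_g}{\sigma}\Bigr)\frac{\sigma^2}{\mu}\le E\sigma,
\qquad
|f(x,\hat z)-\varphi(x)|\le\frac{l_f\sigma^2}{\mu}\le\frac\sigma4,
\end{equation}
where $\hat z$ is the output of any call on $g(x,\cdot)$.

\emph{Stationarity.} Suppose that $a\ge\max\{L_\varphi,2E^2\sigma\}$. By \eqref{eq:smooth}, \eqref{eq:errors} and $E\sigma\|\widehat G_t\|\le\|\widehat G_t\|^2/4+E^2\sigma^2$,
\[
f(x^+,z^+)-f(x_t,\hat z_t)
\le-\frac{\|\widehat G_t\|^2}{2a}+\frac{E\sigma\|\widehat G_t\|}{a}+\frac\sigma2
\le-\frac{\|\widehat G_t\|^2}{4a}+\sigma,
\]
so the trial is accepted. Since $a$ starts at $1$ and changes only by doubling at a rejection, it never exceeds
\[
A:=1+2L_\varphi+4E^2/T,
\]
and there are at most $\log_2A$ rejections in total. Summing the $T$ acceptance inequalities and using \eqref{eq:errors} gives
\begin{equation}\label{eq:sum}
\sum_{t=0}^{T-1}\|\widehat G_t\|^2\le4A\bigl(f(x_0,\hat z_0)-f(x_T,\hat z_T)+1\bigr)\le4A(\Delta+\sigma/2)\le6A\Delta.
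\end{equation}
As $\|\nabla\varphi(x_t)\|^2\le2\|\widehat G_t\|^2+2E^2/T^2$, the left-hand side of \eqref{eq:main} is at most $12A\Delta/T+2E^2/T^2$. Since $\Delta\ge1$, this proves \eqref{eq:main}.

\emph{Query count.} Take $D=D_\varphi$, so that $A$ is bounded independently of $T$. There are at most $2T+1+\log_2A$ calls to AC-GM. Each call after the first two is made at a point $x_t-\widehat G_t/a$ with $a\ge1$, and starts from the output for the same subproblem at $x_t$. Its initial gradient thus has norm at most $\sigma^2+M\|\widehat G_t\|$. By \eqref{eq:sum}, the initial gradient norm of every call, including the first two, is at most
\[
\Gamma:=1+M\sqrt{6A\Delta}+l_f+\|\nabla_yg(x_0,y_0)\|+\|\nabla_yg(x_0,z_0)\|.
\]
By Lemma~\ref{lem:inner}, every call reaches the tolerance $T^{-2}$ within
\begin{equation}\label{eq:K}
K:=\left\lceil\frac{2M}{\mu}\log\Bigl(1+\frac{MQ^q\Gamma^2T^4}{\mu}\Bigr)\right\rceil=\gO(\log(2T))
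\end{equation}
steps. Each inner step, hypergradient estimate and acceptance test costs $\gO(1)$ queries. The total is $\gO((T+\log A)K)=\gO(T\log(2T))$.

Finally, \eqref{eq:main} gives $\min_{t<T}\|\nabla\varphi(x_t)\|\le\epsilon$ for a horizon $T=\gO(\epsilon^{-2})$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}
\begin{proof}
Take $D=D_\varphi$. From $\Lambda\le2\ell\kappa$ and $c\le2\kappa$ we get $L_\varphi\le8\ell\kappa^3$ and $E\le7\ell\kappa^3$. Put $\theta:=\ell\kappa^3/T\le\epsilon^2/(300\Delta)$. The right-hand side of \eqref{eq:main} is then at most $(204+2450\theta)\theta\Delta\le\epsilon^2$.

Next, $M$ and $Q$ are $\gO(\ell)$. Since $\|\nabla_yg(x_0,\cdot)\|\le L_g\dist(\cdot,Y^*(x_0))$, both $A$ and $\Gamma$ are bounded by polynomials in $\ell\kappa\le T$. Thus \eqref{eq:K} gives $K=\gO(\kappa(\log T+\log^2Q))$. The number of queries is $\gO(TK)=\widetilde{\gO}(\ell\kappa^4\epsilon^{-2})$.
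\end{proof}

\section{Conclusion and Future Work}
The guarantee of Shi et al.\ for AF${}^2$BA follows from the identity \eqref{eq:identity}, the contraction \eqref{eq:contraction} and ordinary backtracking. The argument needs neither second derivatives of $f$ nor a bound on $\nabla_xf$.

Lemma~\ref{lem:hyper} does not refer to the algorithm, so it may also shorten the analyses of the stochastic methods in \cite{chen}. Another question is whether \eqref{eq:identity} has a useful analogue for constrained lower-level problems, where the optimality conditions become variational inequalities.

\end{document}
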